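# Qualitative Linear Utility for Spohnian Lotteries without Continuity or Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize all complete and transitive preferences over Spohnian lotteries that satisfy reduction of compound lotteries and independence. They are exactly the preferences represented by a qualitative linear utility function with one signed coordinate per prize. This extends the representation theorem of Giang and Shenoy and removes the continuity and monotonicity (or non-triviality) assumptions used by them and by Weng. The set of prizes is arbitrary, and disbelief degrees may come from any ordered abelian group. For finitely many prizes we find the exact number of coordinates needed. We also show that strict comparisons are consistent with the axioms if and only if a single non-Archimedean expected utility confirms them for all probabilities with the given orders of magnitude.

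## 1 Introduction

This paper aims to describe every weak order over Spohnian lotteries that satisfies reduction and independence.

Giang and Shenoy [4] proved an analogue of the von Neumann–Morgenstern theorem for Spohn's calculus of epistemic beliefs [11]. Their utility is a pair of disbelief degrees, and expectation is computed with minimization and addition. Two of their axioms fix this scale in advance. Qualitative monotonicity prescribes the ranking of the "standard" lotteries between the best and the worst prize. Quasi-continuity makes every prize indifferent to one of them. Weng's later axiomatizations [14] also make every lottery indifferent to exactly one standard lottery.

These assumptions are restrictive. Standard lotteries form a discrete set, so a prize may well fall between two consecutive ones. Also, as noted in [4], a lottery between two prizes can be forced to be indifferent to one of them.

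We obtain a linear representation without either assumption, and its conditions are necessary as well as sufficient (Theorem 1). With $r$ prizes it may need $r$ coordinates instead of two (Theorem 2). We identify the preferences whose ties cannot be broken any further (Theorem 3). We also prove that the qualitative axioms permit exactly the strict comparisons that have a probabilistic justification (Theorem 4).

Section 2 recalls Spohn's calculus and its order-of-magnitude interpretation. Section 3 contains the axioms, the representation results and an example. Section 4 treats the connection with quantitative utility. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Epistemic Beliefs and Orders of Magnitude

Fix a totally ordered abelian group $\Gamma$. A *degree* is a non-negative element of $\Gamma$ or the symbol $\infty$. The setting of [4] is $\Gamma=\mathbb Z$. The choice $\Gamma=\mathbb R$ gives, after exponentiation, product-based possibility theory.

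A *disbelief function* $\delta$ assigns degrees to finitely many possible worlds, with minimum $0$. The degree of an event is the least degree of its worlds. For $\delta(A)<\infty$, conditioning obeys $\delta(A\cap B)=\delta(A)+\delta(B|A)$.

Degrees can be read as orders of magnitude of probabilities. By a *valued field* we mean an ordered field $K$ with a map $v$ onto $G\cup\{\infty\}$, where $G\supseteq\Gamma$ is an ordered abelian group. We require that $v(s)=\infty$ exactly when $s=0$, that $v(st)=v(s)+v(t)$, and that

$$v(s+t)=\min\{v(s),v(t)\}\quad\text{for } s,t\ge0 .$$

We call $v(s)$ the *order* of $s$. It follows that $v(-s)=v(s)$, and that $0\le s\le t$ implies $v(s)\ge v(t)$. Also, if $s,t\ge0$ and $v(s)<v(t)$, then $s-t$ is positive and has order $v(s)$. Every $G$ occurs: the field of real Hahn series with exponents in $G$ is a valued field in which $\epsilon^g$ is positive and has order $g$.

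## 3 Spohnian Lotteries and Their Linear Utilities

The prizes $o_i$ are indexed by a totally ordered set $I$ with at least two elements. As in [4], no two prizes are indifferent: all preferences considered have $o_i\succ o_j$ for $i<j$. When $I$ is finite we take $I=\{1,\dots,r\}$.

Each prize is a lottery. If $L_1,\dots,L_s$ are lotteries and $\delta_1,\dots,\delta_s$ are degrees with minimum $0$, then $[L_1.\delta_1,\dots,L_s.\delta_s]$ is a lottery. A *simple* lottery is given by a vector $x=(x_j)_{j\in I}$ of degrees, with minimum $0$ and finitely many finite entries. The prize $o_i$ is the vector with $0$ in place $i$ and $\infty$ elsewhere. Every lottery *reduces* recursively to a simple one: if $L_n$ reduces to $x^n$, then $[L_1.\delta_1,\dots,L_s.\delta_s]$ reduces to the vector with entries $\min_n\{\delta_n+x^n_j\}$.

**Axiom 1 (Weak order)** *The relation $\succeq$ on lotteries is complete and transitive.*

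**Axiom 2 (Reduction)** *Each lottery is indifferent to the simple lottery to which it reduces.*

We therefore identify a lottery with its reduced vector.

**Axiom 3 (Independence)** *If $L\succeq L'$, then $[L.a,M.b]\succeq[L'.a,M.b]$ for every lottery $M$ and all degrees $a,b$ with minimum $0$.*

That is, improving one branch cannot make a lottery worse. We take this form of the axiom from Weng [13, 14]. Substitutability of indifferent lotteries would be too weak by itself, since every linear ordering of the simple lotteries satisfies it.

A preference satisfying Axioms 1–3 is called *admissible*. The preferences of [4] are admissible, because minimization and addition preserve the ordering of the utility pairs constructed there.

Our utility functions have two ingredients. The first is a *contrast function*. It consists of elements $d_{ij}=d_{ji}$, for $i\neq j$, of an ordered abelian group $G\supseteq\Gamma$, such that for $i<j<n$:

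- **C1.** $d_{in}=\min\{d_{ij},d_{jn}\}$.
- **C2.** $d_{ij}-d_{jn}\notin\Gamma$.

We put $d_{ii}=\infty$. One may think of $d_{ij}$ as the order of the difference in value between $o_i$ and $o_j$. For finite $I$, the function is determined by the $r-1$ *gap orders* $h_g=d_{g,g+1}$. Any gap orders that are pairwise incongruent modulo $\Gamma$ define a contrast function.

Let $P_i$ be the set of all sums $d_{ij}+k$, where $j\in I$ and $k$ is a degree. A finite sum is a *gain* if $j<i$ and a *loss* if $j>i$. By C2 it cannot be both. Besides its numerical order $\le$, the set $P_i$ has a total *desirability* order $\unrhd$, with strict part $\rhd$. Gains are better than $\infty$, which is better than losses. Of two gains, the numerically smaller is better. Of two losses, the numerically smaller is worse.

The second ingredient records which distinctions the decision maker ignores. A *rounding* of $P_i$ is an equivalence relation $\approx$ such that:

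- **R1.** Its classes are intervals for $\le$.
- **R2.** $\alpha\approx\beta$ implies $k+\alpha\approx k+\beta$ for every degree $k$.
- **R3.** A class containing both a gain and a loss contains $\infty$.

The *scale* $S_i=P_i/{\approx}$ inherits minimization and the addition of degrees. Every class other than that of $\infty$ consists only of gains or only of losses, so $\unrhd$ is defined on $S_i$ by the same rule.

Given a contrast function and, for each $i$, an arbitrary rounding, put

$$D_i(x)=\min_j\{x_j+d_{ij}\},\qquad U_i(x)=\text{the class of } D_i(x)\text{ in } S_i. \tag{1}$$

We call $U=(U_i)_{i\in I}$ a *qualitative linear utility function*. With operations performed coordinatewise, it satisfies the expected utility formula of [4]:

$$U([L_1.\delta_1,\dots,L_s.\delta_s])=\min_n\{\delta_n+U(L_n)\}. \tag{2}$$

Write $U(x)\unrhd U(y)$ if $U_i(x)\unrhd U_i(y)$ for every $i$. We say that $U$ *represents* $\succeq$ if this is equivalent to $x\succeq y$. The unrounded function $D$ represents a relation that we denote by $\succeq_d$.

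**Lemma 1** *The relation represented by any qualitative linear utility function satisfies Axioms 1–3.*

**Proof:** Transitivity and reduction are immediate.

Consider a map between scales that preserves $\le$, fixes $\infty$, sends gains to gains or $\infty$, and sends losses to losses or $\infty$. Such a map preserves $\unrhd$. This applies to $\alpha\mapsto k+\alpha$ and to the quotient map $P_i\to S_i$. The map $\alpha\mapsto\min\{\alpha,\gamma\}$ also preserves $\unrhd$. Indeed, $\{\alpha:\alpha\ge\gamma\}$ is an interval for $\unrhd$, and the map collapses it to its member $\gamma$ and fixes everything else. Independence now follows from (2).

It is enough to prove completeness for $D$. A failure would involve two lotteries and two coordinates, so we may assume that $I$ is finite. Take any valued field with elements $u_1>\dots>u_r$ such that $v(u_i-u_j)=d_{ij}$. One choice is

$$u_i=\sum_{i\le g<r}\epsilon^{h_g}. \tag{3}$$

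A *realization* of $x$ is a probability vector $p$ over the field with $v(p_j)=x_j$ for all $j$. Normalizing any non-negative weights of these orders gives one. Put $E(p)=\sum_jp_ju_j$. For fixed $i$,

$$E(p)-u_i=A(p)-B(p),\qquad A(p)=\sum_{j<i}p_j(u_j-u_i),\quad B(p)=\sum_{j>i}p_j(u_i-u_j). \tag{4}$$

The terms $A(p)$ and $B(p)$ are non-negative, with orders

$$x^+=\min_{j<i}\{x_j+d_{ij}\},\qquad x^-=\min_{j>i}\{x_j+d_{ij}\}, \tag{5}$$

where an empty minimum is $\infty$. By C2 these orders differ unless both are infinite. Thus $E(p)-u_i$ has order $D_i(x)$. It is positive, zero or negative according as $D_i(x)$ is a gain, $\infty$ or a loss. Consequently, for realizations $p$ of $x$ and $q$ of $y$,

$$E(p)\ge E(q)\quad\Longrightarrow\quad D(x)\unrhd D(y). \tag{6}$$

The field is totally ordered, so completeness follows. ∎

For the converse, fix an admissible preference. Write

$$x\wedge y=[x.0,y.0],\qquad T_i^kx=[o_i.0,x.k].$$

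Both operations preserve $\succeq$, and hence $\sim$. Say that $x$ *absorbs* $y$, written $x\sqsubseteq y$, if $x\wedge y\sim x$. Since $\wedge$ is pointwise minimization, $\sqsubseteq$ is a partial order on indifference classes with $\wedge$ as greatest lower bound. Its strict part is denoted by $\sqsubset$. Reduction gives

$$T_i^k(x\wedge y)=T_i^kx\wedge T_i^ky,\qquad T_i^kT_i^lx=T_i^{k+l}x,\qquad T_i^k(o_i\wedge x)=T_i^kx.$$

In particular, $T_i^k$ preserves $\sqsubseteq$. We also have $T_i^kx\sqsubseteq T_i^lx\sqsubseteq o_i$ for $k\le l$.

The next lemma is essentially known in the theory of ordered semilattices [2]. We include its short proof.

**Lemma 2** *For an admissible preference the following hold.*

*(a) If $x\sqsubseteq z$ and $y$ lies weakly between $x$ and $z$ in preference, then $x\sqsubseteq y$.*

*(b) Two lotteries that absorb a common lottery are comparable under $\sqsubseteq$.*

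*(c) Let $I$ be finite and put $m_g=o_g\wedge o_{g+1}$. For $i<j$, the lottery $o_i\wedge o_j$ absorbs every $m_g$ with $i\le g<j$ and is indifferent to one of them.*

**Proof:** (a) The lottery $x\wedge y$ lies between $x\wedge x=x$ and $x\wedge z\sim x$.

(b) Let $x,y\sqsubseteq z$ and, say, $x\succeq y$. Then $x\succeq x\wedge y\succeq y$. If $x\wedge y\succeq z$, part (a) gives $x\sqsubseteq x\wedge y\sqsubseteq y$. Otherwise it gives $y\sqsubseteq x\wedge y\sqsubseteq x$.

(c) Put $z=o_i\wedge o_j$. For $i\le n\le j$, the lottery $z\wedge o_n$ lies between $z\wedge o_i=z$ and $z\wedge o_j=z$. So $z$ absorbs $o_n$, which proves the first claim. If $j>i+1$, then $z\sim m_i\wedge(o_{i+1}\wedge o_j)$. Both terms absorb $o_{i+1}$, so by (b) one of them is indifferent to $z$. Induction on $j-i$ proves the second claim. ∎

By (b), absorption ranks all the deviations $T_i^ko_j$ from a given prize $o_i$. The main step is to show that one contrast function accounts for these rankings at all prizes simultaneously.

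**Lemma 3** *For every admissible preference there is a contrast function such that, for all $i$, all $j,n\ne i$ and all finite degrees $k,l$,*

$$T_i^ko_j\sqsubset T_i^lo_n\quad\Longrightarrow\quad d_{ij}+k<d_{in}+l. \tag{7}$$

**Proof:** Suppose first that $I$ is finite. Call $1,\dots,r-1$ the *gaps*, and list them so that $f$ comes before $g$ whenever $m_f\sqsubset m_g$. We choose the $h_g$ in the order of this list, pairwise incongruent modulo $\Gamma$, starting from $G=\Gamma$ and enlarging $G$ as needed. We maintain two properties for the gaps already treated and all finite degrees $k,l$.

- **H1.** If $m_f,m_g\sqsubseteq o_i$ and $T_i^km_f\sqsubset T_i^lm_g$, then $h_f+k<h_g+l$.
- **H2.** If $f$ comes before $g$ and $m_f\sqsubseteq m_g$, then $h_f<h_g$. If in addition $k>0$ and $[m_g.0,m_f.k]\sim m_g$, then $h_g<h_f+k$.

For $f=g$, H1 is automatic, since its premise forces $k<l$.

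Let $g$ be the next gap, and let $F$ be the set of earlier gaps $f$ with $m_f\sqsubseteq m_g$. For $f\in F$ and a finite degree $k$, call the pair $(f,k)$ *negligible* if $[m_g.0,m_f.k]\sim m_g$. Whenever $m_g\sqsubseteq o_i$, for instance when $i=g$, we have $[m_g.0,m_f.k]\sim m_g\wedge T_i^km_f$. For every such $i$, Lemma 2(b) therefore gives

$$m_g\sqsubseteq T_i^km_f\ \text{ if $(f,k)$ is negligible},\qquad T_i^km_f\sqsubset m_g\ \text{ otherwise}. \tag{8}$$

Let $H^+$ consist of the sums $h_f+k$ for negligible pairs with $k>0$. Let $H^-$ consist of the sums for all the other pairs.

First we show that $H^-$ lies strictly below $H^+$. Let $(f,k)$ contribute to $H^-$ and $(e,l)$ to $H^+$. If $(f,k)$ is not negligible, (8) gives $T_g^km_f\sqsubset m_g\sqsubseteq T_g^lm_e$, and H1 gives $h_f+k<h_e+l$. Otherwise $k=0$ and $m_f\sim m_g$, and we need $h_f<h_e+l$. There are three cases.

- If $e=f$, this holds because $l>0$.
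- If $e$ comes before $f$, it is the second part of H2, because $m_e\sqsubseteq m_f$ and $[m_f.0,m_e.l]\sim m_f$.
- If $f$ comes before $e$, the relation $m_e\sqsubseteq m_f$ cannot be strict. So $m_f\sim m_e$, and H2 gives $h_f<h_e$.

Next, some ordered abelian extension of $G$ contains an element $h_g\notin G$ above $H^-$ and below $H^+$. This follows from the compactness theorem of first-order logic. Indeed, any finitely many of these requirements are met by an element $(c,1)$ or $(c,-1)$ of the lexicographic product $G\times\mathbb Z$. This choice secures H2 and incongruence.

It remains to check H1 for $g$ and an earlier gap $f$ with $m_f,m_g\sqsubseteq o_i$. By Lemma 2(b) and the listing, $f\in F$, and so $h_f<h_g$.

Suppose $T_i^km_f\sqsubset T_i^lm_g$. If $k\le l$, then $h_f+k<h_g+l$ at once. If $k>l$, the pair $(f,k-l)$ is not negligible, for otherwise applying $T_i^l$ to (8) would give $T_i^lm_g\sqsubseteq T_i^km_f$. Hence $h_f+k-l<h_g$, as required.

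Suppose instead that $T_i^lm_g\sqsubset T_i^km_f$. Then $k>l$, since $k\le l$ would give $T_i^km_f\sqsubseteq T_i^lm_f\sqsubseteq T_i^lm_g$. The pair $(f,k-l)$ is negligible, for otherwise applying $T_i^l$ to (8) would again give $T_i^km_f\sqsubseteq T_i^lm_g$. Hence $h_g<h_f+k-l$. This completes the construction.

Let $d$ have these gap orders. For $i\ne j$, let $g$ be the gap between $i$ and $j$ with $h_g=d_{ij}$. By Lemma 2(c), some gap $f$ between them has $m_f\sim o_i\wedge o_j\sqsubseteq m_g$. Strict absorption would give $h_f<h_g$ by H2, contrary to the minimality of $h_g$. Thus $m_g\sim o_i\wedge o_j$, so that $m_g\sqsubseteq o_i$ and $T_i^km_g\sim T_i^ko_j$. Now (7) follows from H1.

Finally, let $I$ be infinite. Regard the $d_{ij}$ as constants in an ordered abelian group extending $\Gamma$. Conditions C1, C2 and the inequalities demanded by (7) form a set of first-order sentences. Each finite subset mentions finitely many prizes, so it is satisfiable by the finite case. Compactness finishes the proof. ∎

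We can now prove the representation theorem.

**Theorem 1** *A preference satisfies Axioms 1–3 if and only if it is represented by a qualitative linear utility function. In that case there is a finest such function $U$: for any other representing function $U'$, each $U'_i$ is a function of $U_i$. The finest function is unique up to isomorphism of the scales, and it satisfies*

$$U_i(x)\unrhd U_i(y)\quad\Longleftrightarrow\quad o_i\wedge x\succeq o_i\wedge y. \tag{9}$$

**Proof:** Lemma 1 gives one direction. For the other, take $d$ from Lemma 3 and fix $i$. For all $j,n$ and all degrees $k,l$,

$$d_{ij}+k\le d_{in}+l\quad\Longrightarrow\quad T_i^ko_j\sqsubseteq T_i^lo_n .$$

If $d_{in}+l=\infty$, this holds because $T_i^lo_n=o_i$. Otherwise it follows from (7) and Lemma 2(b).

Hence $\phi(d_{ij}+k)=T_i^ko_j$ is a well-defined map from $P_i$ to indifference classes, and it carries $\le$ to $\sqsubseteq$. Since $o_i\wedge x$ is the pointwise minimum of the lotteries $T_i^{x_j}o_j$, the class $\phi(D_i(x))$ is that of $o_i\wedge x$.

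Define $\alpha\approx\beta$ by $\phi(\alpha)=\phi(\beta)$. Monotonicity of $\phi$ gives R1. The identity $\phi(k+\alpha)=T_i^k\phi(\alpha)$ gives R2. By independence, $\phi$ sends gains weakly above $o_i$ in preference and losses weakly below it, while $\phi(\infty)$ is the class of $o_i$. This gives R3. Let $U$ be the function obtained from these roundings.

The map induced by $\phi$ on $S_i$ is injective. So it sends gain classes strictly above $o_i$ and loss classes strictly below. Let $\alpha<\beta$ be gain classes, so that $\phi(\alpha)\sqsubset\phi(\beta)$. If $\phi(\beta)\succeq\phi(\alpha)$, Lemma 2(a) with $z=o_i$ would give $\phi(\beta)\sqsubseteq\phi(\alpha)$, which is false. Thus $\phi(\alpha)\succ\phi(\beta)$. For loss classes $\alpha<\beta$, the same argument gives $\phi(\beta)\succ\phi(\alpha)$. This proves (9).

By (9) and independence, $x\succeq y$ implies $U(x)\unrhd U(y)$. Conversely, suppose $U(x)\unrhd U(y)$. Choose a prize $o_i$ absorbed by $x$ and a prize $o_j$ absorbed by $y$, for instance prizes of degree $0$. By (9) and independence,

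$$x\sim x\wedge(o_i\wedge x)\succeq x\wedge(o_i\wedge y)\sim x\wedge y\sim y\wedge(o_j\wedge x)\succeq y\wedge(o_j\wedge y)\sim y. \tag{10}$$

So $U$ represents $\succeq$.

Any representing function $U'$ has $U'_i(o_i\wedge x)=U'_i(x)$, since $U'_i(o_i)=\infty$. By (9), $U_i(x)=U_i(y)$ therefore implies $U'_i(x)=U'_i(y)$. Thus $U$ is finest.

If $U'$ is also finest, then $U_i(x)\mapsto U'_i(x)$ is a bijection of scales, as each coordinate maps onto its scale. It preserves minimization by (2). It preserves addition of degrees because $k+U_i(x)=U_i(T_i^kx)$. It preserves desirability because $U_i(x)\rhd U_i(y)$ implies $x\succ y$, and hence $U'_i(x)\unrhd U'_i(y)$. ∎

In the setting of [4], a lottery $L$ of utility $(\kappa_1,\kappa_r)$ satisfies $o_r\wedge L\sim[o_1.\kappa_1,o_r.0]$ and $o_1\wedge L\sim[o_1.0,o_r.\kappa_r]$. By (9), that pair is a copy of our two coordinates $(U_r,U_1)$.

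For integer degrees and finitely many prizes, the representation is a finite object. Let $\omega$ denote an element larger than every rational number.

**Corollary 1** *Let $\Gamma=\mathbb Z$, let $I$ be finite, and let $\succeq$ be admissible.*

*(a) The gap orders can be chosen of the form $a\omega+b$, with $a\in\mathbb Z$ and $b\in\mathbb Q$.*

*(b) They can be chosen rational if and only if, for all $i\ne j$ and all $n$, some finite $k$ satisfies $[o_i.0,o_j.0,o_n.k]\sim[o_i.0,o_j.0]$.*

*(c) Each rounding is determined by $r-1$ degrees and $r-1$ bits.*

**Proof:** (a) In Lemma 3, give the first listed gap the order $0$. At a later step, if $H^+$ is empty, take a sufficiently large multiple of $\omega$. Otherwise $H^+$ has a least element $\beta$. Take $h_g=\beta-\eta$, with $\eta>0$ rational and so small that $[\beta-\eta,\beta)$ misses $h_f+\mathbb Z$ for every earlier $f$. Both choices separate $H^-$ from $H^+$ and preserve incongruence.

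(b) Let $f$ be the first listed gap. By Lemma 2(c), applied to $o_1\wedge o_r$, and by the listing, $m_f$ absorbs every $m_g$. The stated indifference persists when $k$ increases. Applying it to both prizes of $m_f$ shows that, at each later step, $(f,k)$ is negligible for large $k$. So $H^+$ is never empty after the first step, and $\omega$ is not used. Conversely, with rational gap orders every coordinate of $D(o_i\wedge o_j)$ is rational. Adding a branch $o_n.k$ with $k$ large changes none of them.

(c) The set $P_i$ consists of $\infty$ and $r-1$ increasing sequences, so it is well ordered. A rounding is determined by which elements are equivalent to a smaller one. If a finite $\alpha$ is equivalent to its successor, then so is $\alpha+1$, by R2 and R1. Hence one threshold per sequence decides the question for all elements that have an immediate predecessor. Every other element, except the least, is the supremum of one of the sequences. One bit per sequence decides these. ∎

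We next determine how many coordinates are needed. Call a prize *exposed* if it absorbs no other prize.

**Theorem 2** *Let $I$ be finite and $\succeq$ admissible, with $t$ exposed prizes. The $t$ corresponding coordinates of the finest utility function represent $\succeq$. Conversely, let $V_1,\dots,V_s$ map lotteries into totally ordered sets, with $V_n(x\wedge y)=\min\{V_n(x),V_n(y)\}$. If $x\sim y$ holds exactly when all the $V_n$ agree on $x$ and $y$, then $s\ge t$.*

**Proof:** Absorption partially orders the prizes, and the exposed prizes are the maximal ones. So every lottery absorbs an exposed prize. We may use such prizes in (10), which proves the first claim.

Let $o_i$ be exposed. By Lemma 2(b), one of the lotteries $o_i\wedge o_j$ with $j\ne i$ is absorbed by all of them. Call it $z$. Since $z\sqsubset o_i$, some $n$ has $V_n(z)<V_n(o_i)$. For every $j\neq i$,

$$\min\{V_n(o_i),V_n(o_j)\}\le V_n(z)<V_n(o_i).$$

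Thus $o_i$ is the unique prize maximizing $V_n$. Distinct exposed prizes therefore need distinct indices $n$. ∎

Every $\succeq_d$ ranks the prizes strictly and exposes all of them, because $D_i(o_i\wedge o_j)=D_i(o_j)=d_{ij}\ne\infty$ for $j\neq i$. For $r\ge3$, no linear utility with two coordinates represents it, whatever totally ordered scales are used. These unrounded preferences are singled out by one more axiom.

**Axiom 4 (Discrimination)** *If $j\ne i$, $k$ is finite and $[o_i.0,o_j.k]\sim[o_i.0,o_n.l]$, then $k=l$ and $[o_i.0,o_j.0]\sim[o_i.0,o_n.0]$.*

So two deviations from a prize are equivalent only if they are equally disbelieved and would remain equivalent if they were not disbelieved at all.

**Theorem 3** *For an admissible preference the following are equivalent.*

*(a) It equals $\succeq_d$ for some contrast function $d$.*

*(b) It satisfies Axiom 4.*

*(c) Its strict part is not properly contained in that of an admissible preference.*

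*Furthermore, $\succeq_d$ and $\succeq_{d'}$ coincide if and only if, for all $i<j<n$ and $\gamma\in\Gamma$,*

$$d_{ij}-d_{jn}<\gamma\quad\Longleftrightarrow\quad d'_{ij}-d'_{jn}<\gamma. \tag{11}$$

**Proof:** We begin by showing that ${\succ_d}\subseteq{\succ_{d'}}$ implies (11). Write $\gamma=b-a$ with $\min\{a,b\}=0$, and put $x=[o_i.a,o_n.b]$. Then $D_j(x)$ is a gain if $d_{ij}-d_{jn}<\gamma$, and a loss otherwise. By completeness, $x\succ_d o_j$ in the first case and $o_j\succ_d x$ in the second. The same holds for $d'$, which gives (11).

Now assume (11). We claim that, for $j,n\ne i$, the differences $d_{ij}-d_{in}$ and $d'_{ij}-d'_{in}$ compare in the same way with each element of $\Gamma$. This is trivial if $j=n$. It follows from (11) and C2 if $i$ lies between $j$ and $n$. If $j$ lies between $i$ and $n$, it follows from the previous case and the identity $d_{ij}-d_{in}=\max\{0,d_{ij}-d_{jn}\}$. The last case is symmetric. Thus $d_{ij}+k\mapsto d'_{ij}+k$ is an order isomorphism that preserves gains and losses and carries $D_i$ to $D'_i$. Hence ${\succeq_d}={\succeq_{d'}}$. This proves the final statement, and shows that no $\succ_d$ is properly contained in another.

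By Theorem 1, the strict part of every admissible preference is contained in some $\succ_d$, since rounding preserves $\unrhd$. So (a) and (c) are equivalent.

Assume (a). The premise of Axiom 4 gives $d_{ij}+k=d_{in}+l<\infty$. By C1 and C2, any two contrasts among three prizes are either equal or incongruent modulo $\Gamma$. So $d_{ij}=d_{in}$ and $k=l$. By C1,

$$D_s(o_i\wedge o_j)=\min\{d_{si},d_{sj}\}=\min\{d_{si},d_{ij}\}$$

for every $s$, and likewise with $n$ in place of $j$. Hence $o_i\wedge o_j\sim o_i\wedge o_n$, which proves (b).

Assume (b). No prize absorbs another, since Axiom 4 excludes $[o_i.0,o_j.0]\sim[o_i.0,o_j.\infty]$. Take the finest representation, and suppose that a finite $d_{ij}+k$ is rounded together with $d_{in}+l$. By (9) and Axiom 4, $k=l$ and $o_i\wedge o_j\sim o_i\wedge o_n$. In particular $n\ne i$. Suppose the two contrasts differ, say $d_{in}<d_{ij}$. By C1, the middle one of the three indices is $i$ or $j$.

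- If it is $i$, then $o_i$ lies between the two indifferent lotteries, so $o_i$ absorbs $o_j$.
- If it is $j$, then $D_j(o_i\wedge o_j)=d_{ij}$ and $D_j(o_i\wedge o_n)=d_{jn}$. One is a gain and the other a loss, and they are rounded together. By R3 and (9), $o_j$ absorbs $o_i$.

Both cases are impossible. So every rounding is trivial, and (a) holds. ∎

**Example:** Shipping a Painting.

A painting arrives intact ($o_1$), arrives scratched ($o_2$), or is destroyed ($o_3$). Let $\Gamma=\mathbb Z$, $h_1=3/2$ and $h_2=0$, with no rounding. The table lists some lotteries in strictly decreasing preference. Gains are marked $(+)$ and losses $(-)$.

| Lottery | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $o_1$ | $\infty$ | $3/2\ (+)$ | $0\ (+)$ |
| $[o_1.0,o_3.2]$ | $2\ (-)$ | $3/2\ (+)$ | $0\ (+)$ |
| $[o_1.0,o_2.0]$ | $3/2\ (-)$ | $3/2\ (+)$ | $0\ (+)$ |
| $[o_1.1,o_2.0]$ | $3/2\ (-)$ | $5/2\ (+)$ | $0\ (+)$ |
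| $o_2$ | $3/2\ (-)$ | $\infty$ | $0\ (+)$ |
| $[o_2.0,o_3.2]$ | $3/2\ (-)$ | $2\ (-)$ | $0\ (+)$ |
| $[o_1.0,o_3.1]$ | $1\ (-)$ | $1\ (-)$ | $0\ (+)$ |
| $[o_1.0,o_3.0]$ | $0\ (-)$ | $0\ (-)$ | $0\ (+)$ |
| $o_3$ | $0\ (-)$ | $0\ (-)$ | $\infty$ |

The prize $o_2$ lies strictly between two consecutive standard lotteries, so quasi-continuity fails. On the other hand, qualitative monotonicity holds for every pair of prizes. This is true of any $\succeq_d$: for $i<j$, the lottery $[o_i.a,o_j.b]$ has $D_i=b+d_{ij}$ and $D_j=a+d_{ij}$, so these lotteries are strictly ranked by $b-a$. The indifferences noted in [4] can therefore be avoided while keeping discrete degrees and linearity. ∎

## 4 From Qualitative to Quantitative Utility

In [4] it is observed that taking orders of magnitude in the expected utility formula yields an expression of the form (2). We prove an exact correspondence between the two kinds of preference.

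Let $I$ be finite, and let $u_1>\dots>u_r$ be elements of a valued field. Write $x\gg_u y$ if $E(p)>E(q)$ for every realization $p$ of $x$ and every realization $q$ of $y$. These are the comparisons that an expected utility maximizer can make knowing only the orders of the probabilities.

**Theorem 4** *A set of ordered pairs of lotteries is contained in the strict part of an admissible preference if and only if it is contained in $\gg_u$ for some valued field and some $u$. Moreover, if $d_{ij}=v(u_i-u_j)$ is a contrast function, then $\gg_u$ equals $\succ_d$.*

**Proof:** If $d_{ij}=v(u_i-u_j)$ is a contrast function, then (6) gives ${\succ_d}\subseteq{\gg_u}$. Together with Theorem 1 and (3), this proves the "only if" part.

Now let $u$ be arbitrary and put $d_{ij}=v(u_i-u_j)$. Then C1 holds, but C2 may fail. Suppose $x\gg_u y$. Let $i$ be the largest index with $x_i=0$, and use the notation of (4) and (5) for this $i$. We claim that one of the following holds.

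(i) $x^+<x^-$, and either $y^-<y^+$ or $x^+<\min\{y^+,y^-\}$.

(ii) $y^-<\min\{y^+,x^+,x^-\}$.

We need an observation: if $y^+\le y^-$, then $y$ has a realization for which $E-u_i$ is non-negative and has order $y^+$. Any realization $q$ will do, unless $y^+=y^-<\infty$. In that case, multiply the $q_j$ with $j>i$ by $A(q)/(2B(q))$, which has order $0$, and normalize.

Suppose first that $x^+<x^-$ and (i) fails. Then $y^+\le y^-$ and $y^+\le x^+<\infty$. Take $q$ from the observation and put $c=E(q)-u_i>0$. Let $p$ realize $x$ and put $s=E(p)-u_i$. Since $s>c$, we have $x^+=v(s)\le v(c)=y^+\le x^+$. So $\lambda=c/s$ lies between $0$ and $1$ and has order $0$. Multiply $p$ by $\lambda$ and add $1-\lambda$ to its $i$th entry. Because $x_i=0$, the result realizes $x$. Its expected utility equals $E(q)$, a contradiction.

Suppose next that $x^-\le x^+$ and (ii) fails. Then $y^+\le y^-$ or $x^-\le y^-$. In either case $y$ has a realization $q$ with $E(q)\ge u_i-c$, where $c\ge0$ and $v(c)\ge x^-$. In the first case use the observation and $c=0$. In the second, take any $q$ and $c=B(q)$.

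If $x^-=\infty$, then $x=o_i$ and $c=0$, contradicting $x\gg_u y$. Otherwise let $p$ realize $x$, and multiply the $p_j$ with $j>i$ by

$$\mu=1+\frac{A(p)+2c}{B(p)},$$

which has order $0$. By the choice of $i$, these $p_j$ have positive order. So the new total weight $W$ satisfies $1\le W<2$. Normalizing gives a realization $p'$ of $x$ with

$$E(p')-u_i=\frac{A(p)-\mu B(p)}{W}=-\frac{B(p)+2c}{W}<-c .$$

Thus $E(p')<E(q)$, again a contradiction. The claim is proved.

If $d$ satisfies C2, each of (i) and (ii) implies $D_i(x)\rhd D_i(y)$. By completeness $x\succ_d y$, which proves the last statement of the theorem.

In general, let $d'$ have the gap orders $(d_{g,g+1},g)$ in the lexicographic product $G\times\mathbb Z$, with $\Gamma$ embedded as $\Gamma\times\{0\}$. These are pairwise incongruent, so $d'$ is a contrast function. The quantities (5) computed from $d'$ have those computed from $d$ as their first components. Hence the strict inequalities in (i) and (ii) persist, and $x\succ_{d'}y$. Since $d'$ does not depend on $x$ and $y$, we have ${\gg_u}\subseteq{\succ_{d'}}$. ∎

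For integer degrees, the justification can be stated with ordinary real numbers.

**Corollary 2** *Let $\Gamma=\mathbb Z$, let $I$ be finite, and let $\succeq$ be admissible. There are real utilities $u_1(\epsilon)>\dots>u_r(\epsilon)$, for $\epsilon>0$, with the following property. Let $x\succ y$, and let $p(\epsilon),q(\epsilon)$ be real probability vectors with $p_j=\Theta(\epsilon^{x_j})$ and $q_j=\Theta(\epsilon^{y_j})$ as $\epsilon\to0$, where $\epsilon^\infty=0$. Then $p(\epsilon)$ has higher expected utility than $q(\epsilon)$ for all sufficiently small $\epsilon$.*

**Proof:** Take gap orders from Corollary 1(a) and use (3), reading $\epsilon^{a\omega+b}$ as $e^{-a/\epsilon}\epsilon^b$. Then $\alpha<\beta$ implies $\epsilon^\beta=o(\epsilon^\alpha)$. By (4), $|E(p)-u_i|=\Theta(\epsilon^{D_i(x)})$, and for small $\epsilon$ the difference is positive for a gain and negative for a loss. The same holds for $q$ and $y$. Apply this at an index $i$ with $D_i(x)\rhd D_i(y)$. ∎

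## 5 Related Work

The framework and formula (2) are due to Giang and Shenoy [4], who also developed binary utility for possibility and likelihood functions [5, 6]. The closest general result is Weng's algebraic expected utility [14], which covers a broad class of semirings. His first axiomatization prescribes the order of the standard lotteries. His second derives it from independence and a non-triviality axiom that forbids ties among them. Both assume continuity and yield two coordinates. For disbelief degrees, Theorem 1 dispenses with these extra assumptions, and Theorem 2 shows that the resulting class is strictly larger. We do not treat his other semirings. In min-based possibility theory, Weng [13] gains discrimination by changing the reduction rule. Our preferences $\succeq_d$ keep Spohn's rule.

More recently, Spohn [12] has modified the proposal of [4] with a view to deontic logic. Schipper [10] uses a tropical expected utility of the form $\min_j\{x_j+u_j\}$, and refers for its foundation to a companion paper that we have not seen. That criterion satisfies Axioms 1–3 and has a single exposed prize.

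Signed orders of magnitude for utility were used by Pearl [9] and Wilson [15]. Wilson also gave them a semantics in an extension of the real numbers. The coordinate $D_i$ is an expected utility of this kind, measured from the prize $o_i$, and C2 removes the ambiguity that arises when a gain and a loss have the same order. Those authors start from given utilities, whereas Lemma 3 derives them from preferences. Fargier and Sabbadin [3] refine the optimistic and pessimistic possibilistic criteria by expected utility. Theorem 4 is in the same spirit, but it covers every admissible Spohnian preference and has a converse. For probabilistic lotteries, the representation without continuity is Hausner's [7].

Lotteries that use only the degrees $0$ and $\infty$ are sets of prizes. In that setting, Barberà, Barrett and Pattanaik [1] showed under related axioms that a set is indifferent to the pair formed by its best and worst members. Devillet and Teheux [2] characterized order-preserving semilattice operations on chains and described the finite ones by binary trees. The content of Lemma 2 corresponds to their Theorem 3.9 and Proposition 3.13. Neither paper involves intermediate degrees, which are the subject of Lemma 3. Finally, an upper contour set of an admissible preference and its complement are both tropically convex. Katz, Nitica and Sergeev [8] classify sets of this kind, called hemispaces, in max-plus space. A preference requires one description that fits all of its contour sets at once.

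## 6 Summary and Conclusions

Weak order, reduction and independence are necessary and sufficient for a qualitative linear utility representation of preferences over Spohnian lotteries. The representation consists of the orders of magnitude of the differences between prizes, together with a rounding at each prize. The binary utility of Giang and Shenoy is a case in which two coordinates suffice. With finitely many prizes, exactly one coordinate per exposed prize is needed.

The unrounded utilities give precisely the most discriminating preferences that the axioms allow. With finitely many prizes, any decision maker who obeys the axioms is matched by a single non-Archimedean expected utility maximizer, who confirms all of her strict preferences from the orders of magnitude of the probabilities alone.
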